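\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Theoretical guarantees for stochastic gradient kinetic Langevin dynamics without smoothness or convexity}
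\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We show that the stochastic gradient UBU discretisation of kinetic Langevin dynamics is first-order accurate for every target that has a Lipschitz log-density and satisfies a Poincar\'e inequality. The gradient and its estimator need only be bounded and measurable. For stepsize $h$, spectral gap $\alpha$, stochastic gradients of size $G$ and friction at least $G$, the square root of the asymptotic chi-squared bias is at most a universal constant times $hG^2/\sqrt\alpha$. This bound is attained, even with exact gradients, and we identify the leading term of the bias. For locally Lipschitz log-densities and estimators with polynomially growing fourth moments, total variation accuracy $\varepsilon$ is reached in $\varepsilon^{-1}$ iterations up to logarithms. Overdamped stochastic gradient Langevin dynamics with a constant stepsize can need nearly $\varepsilon^{-2}$ iterations, so momentum gives a quadratic improvement on nonsmooth targets.
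\end{abstract}

\section{Introduction}

Let $\pi(dx)\propto\exp(-V(x))\,dx$ be a probability measure on $\R^d$, and suppose that $V$ is accessible through an unbiased estimator $g(x,\omega)$, $\omega\sim\Gamma$, of its gradient. Stochastic gradient Langevin dynamics \cite{WT11} samples approximately from $\pi$ by iterating
\begin{equation}\label{eq:SGLD}
 Y_{k+1}=Y_k-hg(Y_k,\omega_{k+1})+\sqrt{2h}Z_{k+1},
\end{equation}
with independent $\omega_k\sim\Gamma$ and $Z_k\sim\mathcal N(0,I_d)$. Its main competitors, beginning with \cite{CFG14}, add a velocity and discretise the kinetic Langevin dynamics
\begin{equation}\label{eq:KLD}
 dX_t=v_t\,dt,\qquad dv_t=-\nabla V(X_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dB_t.
\end{equation}
For any friction $\gamma>0$ these preserve $\Pi=\pi\otimes\varphi$, where $\varphi=\mathcal N(0,I_d)$.

We study the UBU splitting (see \cite{SZ21,PW26b}). Let $\mathcal U_t$ be the exact Gaussian transition of \eqref{eq:KLD} over time $t$ when $V=0$, and let $\mathcal B_{h,\omega}(x,v)=(x,v-hg(x,\omega))$. From $(X_0,v_0)\sim\mu$, the stochastic gradient UBU scheme is
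\begin{equation}\label{eq:UBU}
 (X_{k+1},v_{k+1})=\mathcal U_{h/2}\circ\mathcal B_{h,\omega_{k+1}}\circ\mathcal U_{h/2}(X_k,v_k),
\end{equation}
with fresh randomness in each substep. Like \eqref{eq:SGLD}, it uses one stochastic gradient per iteration and has no rejection step. We denote its invariant law by $\widetilde\Pi_h$ and the position marginal by $\widetilde\pi_h$. The asymptotic bias is the distance from $\widetilde\pi_h$ to $\pi$.

For smooth targets both methods are of first order. Paulin and Whalley \cite{PW26a} prove a Wasserstein bias bound of order $h$ for \eqref{eq:SGLD} when $V$ is strongly convex, $\nabla V$ is Lipschitz, and the gradient error is mean-square Lipschitz with a finite fourth moment; see also \cite{LW25,XR26}. First-order bounds for \eqref{eq:UBU} are given in \cite{LYZ25,PW26b}, and \cite{YZ26} identify the leading coefficient without global convexity. This leaves two questions. All of these results need at least a Lipschitz gradient, whereas the methods are routinely applied to models with $\ell_1$ penalties, hinge losses or ReLU activations. Is that smoothness needed? And since the two orders agree, can momentum improve the order of a stochastic gradient method at all?

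The available bounds for nonsmooth targets are of lower order. For convex Lipschitz $V$, \cite{DMM19} obtain a relative entropy bound of order $h$ for averaged iterates of \eqref{eq:SGLD}, which gives $h^{1/2}$ in total variation. Semiconvex potentials are treated in \cite{JLMS25}, with Wasserstein orders up to $1/4$. For strongly convex composite potentials, \cite{XZ26} reach Wasserstein accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\varepsilon^{-4/3})$ steps of a Moreau--Yosida scheme. The kinetic bounds of \cite{ZCLBE23} allow H\"older gradients, but degenerate as the H\"older exponent tends to zero. On finite time intervals, order $1/2$ is known for Euler-type schemes with irregular drift, both elliptic \cite{BJ22} and kinetic \cite{HLL24}.

In this article, we prove that \eqref{eq:UBU} needs neither smoothness nor convexity. If $\pi$ has spectral gap $\alpha$, $|g|\leq G$ and $\gamma\geq G$, then
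\[
 \chi^2(\widetilde\pi_h\,|\,\pi)^{1/2}\leq C\,\frac{hG^2}{\sqrt\alpha}
\]
for a universal constant $C$, as soon as $\gamma h$ and the right-hand side are small. This controls the total variation and Wasserstein distances at order $h$ and the relative entropy at order $h^2$. Smaller friction only changes the constants. No such bound holds for \eqref{eq:SGLD}, whose total variation bias on this class can be nearly $h^{1/2}$. Our subject is the accuracy of these two unadjusted schemes: rejection-based samplers achieve a better dependence on the accuracy by other means \cite{CCDR26}.

The proof never differentiates $\nabla V$. We write the discretisation error as the error of a Riemann sum, in time, of the flow with $V=0$. The main observation is that correlations under this flow have bounded variation in time whenever both functions have one derivative in the velocity, however rough they are in the position. This is a form of the phase mixing behind velocity averaging lemmas \cite{GLPS88}. We combine it with the hypoelliptic estimate of \cite{Bou02} and the hypocoercivity method of \cite{DMS15}, reproving the versions we need so that the constants do not depend on $d$. We begin with the assumptions and geometric convergence of the scheme, continue with the bias and the iteration complexity, and end with the lower bounds.

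\section{Assumptions and convergence}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For a signed measure $\mu$ and a probability measure $\nu$, set $\norm\mu_\nu=\norm{d\mu/d\nu}_{L^2(\nu)}$, so that $\norm{\mu-\nu}_\nu^2=\chi^2(\mu\,|\,\nu)$.

\begin{assumption}\label{ass:potential}
The potential $V$ is locally Lipschitz, and for some $\alpha>0$ and all $f\in H^1(\pi)$,
\[
 \alpha\Var_\pi(f)\leq\int|\nabla f|^2\,d\pi.
\]
\end{assumption}

\begin{assumption}\label{ass:sg}
The estimator $g$ is jointly measurable and $\E_\omega g(x,\omega)=\nabla V(x)$ for almost every $x$. There are $0<G\leq G_\infty$ such that, for all $x$ and $\omega$,
\[
 \big|\E_\omega\, g(x,\omega)g(x,\omega)^{\top}\big|\leq G^2,\qquad |g(x,\omega)|\leq G_\infty.
\]
\end{assumption}

The first bound holds if $\E_\omega|g|^2\leq G^2$, and it implies $|\nabla V|\leq G$. The constant $G_\infty$ will only restrict the stepsize, and Corollary~\ref{cor:unbounded} treats unbounded estimators. Integration by parts gives $1=\int(x_1-\int x_1d\pi)\,\partial_1V\,d\pi\leq G/\sqrt\alpha$, so $\alpha\leq G^2$. For every probability measure $\mu$ on $\R^d$,
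\begin{equation}\label{eq:metrics}
 2\TV(\mu,\pi)\leq\norm{\mu-\pi}_\pi,\qquad
 \mathrm{KL}(\mu\,|\,\pi)\leq\norm{\mu-\pi}_\pi^2,\qquad
 \sqrt\alpha\,W_2(\mu,\pi)\leq2\norm{\mu-\pi}_\pi .
\end{equation}
The last inequality follows from Assumption~\ref{ass:potential} and the bound $W_2(\mu,\pi)\leq2\norm{\mu-\pi}_{\dot H^{-1}(\pi)}$ of \cite{Pey18}.

Let $\kappa=\max(1,G/\gamma)$. Throughout, $C$ and $c$ are positive constants, changing from line to line, such that $C$ and $1/c$ are bounded by a universal polynomial in $\kappa$. In particular, they are universal when $\gamma\geq G$. For a sufficiently small such $c$, we require
\begin{equation}\label{eq:stepsize}
 0<h\leq c\min\left\{\frac1\gamma,\ \frac{\gamma}{G_\infty^2},\ \frac{\sqrt\alpha}{G^2}\right\}.
\end{equation}

\begin{proposition}\label{prop:convergence}
Under Assumptions~\ref{ass:potential} and~\ref{ass:sg} and \eqref{eq:stepsize}, the scheme \eqref{eq:UBU} has exactly one invariant law $\widetilde\Pi_h$, and $\norm{\widetilde\Pi_h}_\Pi<\infty$. For every $k\geq1$,
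\[
 \norm{\Law(X_k,v_k)-\widetilde\Pi_h}_\Pi\leq\frac{C\gamma}{\alpha h}\exp\left(-\frac{c\alpha hk}{\gamma}\right)\norm{\mu-\widetilde\Pi_h}_\Pi ,
\]
where $\Law$ denotes the law of a random variable.
\end{proposition}

The synchronous couplings of \cite{LPW24,PW26a} are unavailable here, so we work with densities. The substitution $(t,x)\mapsto(\gamma t,\gamma x)$ replaces $(\gamma,h,\alpha,G,G_\infty)$ by $(1,\gamma h,\alpha/\gamma^2,G/\gamma,G_\infty/\gamma)$ and leaves our results unchanged. For the rest of this section, and in the proofs of the next, we therefore take $\gamma=1$. Then $\alpha\leq G^2\leq\kappa^2$, $h\leq c$ and $hG_\infty^2\leq c$.

\paragraph{The evolution of densities.}
Let $\HH$ be the complex space $L^2(dx\otimes\varphi)$, with norm $\norm\cdot$. Put $\nabla_v^*=v-\nabla_v$ and $N=\nabla_v^*\cdot\nabla_v$, which multiplies Hermite polynomials of degree $n$ in $v$ by $n$. The norms
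\[
 \norm u_s=\norm{(1+N)^{s/2}u},\qquad [u]_n=\norm{\{(N+1)\cdots(N+n)\}^{1/2}u}
\]
measure regularity in $v$ only. For $s\geq-1$, a vector field $J$ and a tensor field $M(x)$ of order $n$, the Hermite expansion gives
\begin{equation}\label{eq:hermite}
 \norm{\nabla_vu}_s\leq\norm u_{s+1},\qquad
 \norm{\nabla_v^*\cdot J}\leq\norm J_1,\qquad
 \norm{M:(\nabla_v^*)^nu}\leq\sup_x|M(x)|\,[u]_n .
\end{equation}
Let $\psi$ be the square root of the density of $\pi$. We represent the measure $\mu=\psi u\,dx\,\varphi(dv)$ by the function $u$, so that $\norm\mu_\Pi=\norm u$. Then $\Pi$ is represented by $\psi$, and measures of mass zero by $\HH_0=\psi^\perp$.

Densities with respect to $dx\otimes\varphi$ evolve under $\mathcal U_t$ by the contraction semigroup $S_t=e^{tA}$, so $u$ evolves by $U_t=\psi^{-1}S_t\psi$. Here, and below,
\[
 A=-v\cdot\nabla_x-N,\qquad A_U=\tfrac12\nabla V\cdot v,\qquad A_B=-\nabla V\cdot\nabla_v^*,\qquad \MM=A+A_U+A_B .
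\]
Since $v=\nabla_v+\nabla_v^*$, we have $\norm{A_Uu}_s+\norm{A_Bu}_s\leq CG\norm u_{s+1}$ for $s=0,1$. As $\norm u_1^2=\re\ip{(1-A)u}{u}$, both $A_U$ and $A_B$ have relative bound zero with respect to $A$. Hence $A+A_U$ and $\MM$ are generators with domain $D(A)$ and core $C_c^\infty$. Computing on this core shows that $A+A_U$ generates $U_t$, and that $\MM^*=\psi L\psi^{-1}$, where $L$ is the generator of \eqref{eq:KLD} on $L^2(\Pi)$. Moreover $\MM\psi=0$, $\re\ip{\MM u}{u}=-\norm{\nabla_vu}^2$, and the reflection $v\mapsto-v$ conjugates $A$ to $A^*$ and $\MM$ to $\MM^*$.

By Taylor's formula for polynomial test functions of $v$, the substep $\mathcal B_{h,\omega}$ acts on $u$ as
\begin{equation}\label{eq:kick}
 Ku=\sum_{n\geq0}\frac{(-h)^n}{n!}M_n:(\nabla_v^*)^nu,\qquad M_n(x)=\E_\omega\,g(x,\omega)^{\otimes n},
\end{equation}
whenever the series converges in $\HH$. If $g'$ is an independent copy of $g$, then $|M_n|^2=\E(g\cdot g')^n$. Thus $|M_n|\leq G^2G_\infty^{n-2}$ for $n\geq2$.

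The next three lemmas concern only the continuous flows and are proved in the appendix.

\begin{lemma}\label{lem:smoothing}
There is a universal $C_0$ such that, for all $n\geq0$ and $u\in\HH$,
\begin{align}
 [U_tu]_n&\leq\sqrt{n!}\,\{C_0/(t\wedge1)\}^{n/2}e^{G^2t/2}\norm u, && t>0,\label{eq:smoothing}\\
 t\norm{S_tu}_1^2&\leq C_0\int_0^t\norm{S_su}_1^2\,ds\leq2C_0\norm u^2, && 0<t\leq1.\label{eq:reverse}
\end{align}
\end{lemma}

For $t\geq h/2$, inserting \eqref{eq:hermite} and \eqref{eq:smoothing} in \eqref{eq:kick} bounds $\norm{(K-1)U_t}$ by a universal multiple of $hG(t\wedge1)^{-1/2}e^{G^2t/2}$. We can therefore fix $\lambda\geq1+G^2$, a universal multiple of $\kappa^2$, such that
\begin{equation}\label{eq:lambda}
 \sum_{j\geq1}e^{-\lambda jh}\norm{(K-1)U_{jh}}\leq\tfrac12 .
\end{equation}

The following estimate for Riemann sums is the source of the first-order rate.

\begin{lemma}\label{lem:quadrature}
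Let $\nu\in\R$ satisfy $h|\nu|\leq4$. Put $E_t=e^{-(1+i\nu)t}S_t$ and
\[
 D_\theta=h\sum_{j\geq0}E_{\theta+jh}-\int_0^\infty E_t\,dt,\qquad 0<\theta\leq h .
\]
Then $\int_0^hD_\theta\,d\theta=0$, and
\begin{align}
 \norm{D_\theta F}_{-1}&\leq C\min\big(h\norm F_1,\ h^{3/4}\norm F\big),\label{eq:Dweak}\\
 \norm{D_\theta F}+\sqrt{\theta/h}\,\norm{D_\theta F}_1&\leq C\min\big(h^{1/2}\norm F_1,\ h^{1/4}\norm F\big).\label{eq:Dstrong}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:resolvent}
Let $\zeta\in\mathbb C$ with $|\re\zeta|\leq\lambda$. For $u\in D(A)$,
\begin{equation}\label{eq:maximal}
 \norm u_2\leq C\big(\norm{(\zeta-\MM)u}+\norm u\big).
\end{equation}
If also $\re\zeta\geq-c\alpha$, then $\zeta-\MM$ is invertible on $\HH_0$, and for $u\in D(A)\cap\HH_0$,
\begin{equation}\label{eq:hypo}
 \alpha\norm u+\sqrt\alpha\,\norm{\nabla_vu}_1\leq C\norm{(\zeta-\MM)u}.
\end{equation}
The same statements hold for $\MM^*$.
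\end{lemma}

We mostly use \eqref{eq:hypo} in dual form. For $u\in D(A)\cap\HH_0$, pairing with $(\bar\zeta-\MM^*)^{-1}u$ shows that
\begin{equation}\label{eq:dual}
 (\zeta-\MM)u=\phi+\nabla_v^*\cdot J\quad\Longrightarrow\quad
 \norm u\leq C\big(\alpha^{-1}\norm\phi+\alpha^{-1/2}\norm J_{-1}\big).
\end{equation}

\paragraph{The estimate for one step.}
The operator $T=KU_h$ maps the density just after one gradient evaluation to the density just after the next. We now show that the average density between two evaluations solves the exact equation up to a residual of order $h$ in $\norm\cdot_{-1}$, which is the norm that \eqref{eq:dual} requires.

\begin{lemma}\label{lem:local}
Let $|\re\zeta|\leq\lambda$, $h|\im\zeta|\leq4$ and $u_0\in\HH$. Define
\[
 u_\theta=e^{-\zeta\theta}U_\theta u_0,\qquad \bar u=\frac1h\int_0^hu_\theta\,d\theta,\qquad q_\theta=u_\theta-\bar u,\qquad \phi=\frac{u_0-e^{-\zeta h}Tu_0}{h}.
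\]
Then $(\zeta-\MM)\bar u=\phi+\nabla_v^*\cdot J$ for a vector field $J$, and for $0<\theta\leq h$,
\[
 \norm J_{-1}\leq C(hG^2\norm{\bar u}+\norm\phi),\qquad
 \norm{q_\theta}_{-1}\leq C(hG\norm{\bar u}+\norm\phi),\qquad
 \norm{u_0}\leq C(\norm{\bar u}+\norm\phi).
\]
\end{lemma}

\begin{proof}
Let $F=(u_0-u_h)/h$ and $m=\norm F+\norm{\bar u}$. Integrating the equation for $u_\theta$ shows that $\bar u\in D(A)$ and $(\zeta-A-A_U)\bar u=F$.

We first represent $q_\theta$. Put $\nu=\im\zeta$ and $A'=A_U+1-\re\zeta$, so that $\partial_\theta u_\theta=(A-1-i\nu)u_\theta+A'u_\theta$. Extend $u_\theta$ and $D_\theta$ periodically from $(0,h]$. The extension of $u_\theta$ jumps by $hF$ at each multiple of $h$. Duhamel's formula from $-\infty$ gives, with $R=\int_0^\infty E_t\,dt$,
\[
 u_\theta=(D_\theta+R)F+\frac1h\int_0^h(D_{\theta-s}+R)A'u_s\,ds .
\]
Subtracting the average over a period, and using $\int_0^hD_s\,ds=0$, we obtain
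\begin{equation}\label{eq:q}
 q_\theta=D_\theta F+\frac1h\int_0^hD_{\theta-s}A'q_s\,ds .
\end{equation}
Let $Q=\sup_{0<\theta\leq h}\sqrt{\theta/h}\,\norm{q_\theta}_1$, which is finite by \eqref{eq:smoothing}. The periodic convolution of $s^{-1/2}$ with itself is bounded, so \eqref{eq:q} and \eqref{eq:Dstrong} give $Q\leq Ch^{1/4}(\norm F+Q)$. Since $h\leq c$,
\begin{equation}\label{eq:Q}
 \norm{q_h}_1\leq Q\leq Ch^{1/4}\norm F,\qquad\text{and hence}\qquad\norm{u_h}+\norm{u_0}\leq Cm .
\end{equation}

Next we expand $Ku_h$. Set $hF'=u_0-e^{-2\lambda h}u_h$, so that $\norm{F'}\leq Cm$ and
\[
 e^{-2\lambda h}u_h=h\sum_{j\geq1}e^{-(\zeta+2\lambda)jh}U_{jh}F'.
\]
By \eqref{eq:smoothing} and $(jh\wedge1)^{-n/2}\leq h^{(1-n)/2}(jh\wedge1)^{-1/2}$,
\begin{equation}\label{eq:higher}
 [u_h]_n\leq C\sqrt{n!}\,C_0^{n/2}h^{(1-n)/2}m,\qquad n\geq1 .
\end{equation}
Since $hF=h\phi+(K-1)u_h$ and $u_h=\bar u+q_h$, the series \eqref{eq:kick} yields
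\begin{equation}\label{eq:J}
 F=\phi+A_B\bar u+\nabla_v^*\cdot J,\qquad J=J'-q_h\nabla V,\qquad
 J'=\sum_{n\geq2}\frac{(-1)^nh^{n-1}}{n!}M_n:(\nabla_v^*)^{n-1}u_h ,
\end{equation}
where one index of $M_n$ is left free. This is the asserted equation for $\bar u$. The vector field $M_n:(\nabla_v^*)^{n-1}u_h$ is bounded by $G^2G_\infty^{n-2}[u_h]_{n-1}$ in $\norm\cdot$, and by $G^2G_\infty^{n-2}[u_h]_n$ in $\norm\cdot_1$. Using \eqref{eq:higher}, $hG_\infty^2\leq1$ and \eqref{eq:Q}, we find
\begin{equation}\label{eq:Jbounds}
 \norm{J'}\leq ChG^2m,\qquad \norm J_1\leq C\sqrt h\,G^2m+GQ\leq Ch^{1/4}Gm .
\end{equation}

It remains to close the estimates. By \eqref{eq:maximal} and \eqref{eq:J},
\[
 \norm{\bar u}_2\leq C(\norm\phi+\norm J_1+\norm{\bar u}),\qquad
 \norm F\leq\norm\phi+G\norm{\bar u}_1+\norm J_1 .
\]
Because of the factor $h^{1/4}$ in \eqref{eq:Jbounds}, the terms $\norm J_1$ can be absorbed. This gives
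\[
 m+\norm{\bar u}_2\leq C(\norm\phi+\norm{\bar u}),\qquad\text{and then}\qquad\norm F\leq C(\norm\phi+G\norm{\bar u}).
\]
The bound on $u_0$ follows from \eqref{eq:Q}. Finally, insert \eqref{eq:J} in \eqref{eq:q}. Apply the first bound of \eqref{eq:Dweak} to $A_B\bar u$ and the second to all other terms:
\[
 \norm{q_\theta}_{-1}\leq ChG\norm{\bar u}_2+Ch^{3/4}(\norm\phi+\norm J_1+Q)\leq C(hG\norm{\bar u}+\norm\phi).
\]
Since $\norm J_{-1}\leq\norm{J'}+G\norm{q_h}_{-1}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convergence}]
All the substeps conserve mass, so we may restrict $T$ to $\HH_0$. For $\re\zeta\geq\lambda$, the factorisation
\[
 1-e^{-\zeta h}T=\Big\{1-\sum_{j\geq1}e^{-\zeta jh}(K-1)U_{jh}\Big\}(1-e^{-\zeta h}U_h)
\]
and \eqref{eq:lambda} show that $e^{\zeta h}$ lies in the resolvent set of $T$. Now let $-c\alpha\leq\re\zeta\leq\lambda$, $h|\im\zeta|\leq4$ and $u_0\in\HH_0$. Lemma~\ref{lem:local} and \eqref{eq:dual} give
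\[
 \norm{\bar u}\leq C\alpha^{-1}\norm\phi+ChG^2\alpha^{-1/2}\norm{\bar u}.
\]
The last term is absorbed by \eqref{eq:stepsize}, so $\norm{u_0}\leq C\alpha^{-1}\norm\phi$. In other words,
\[
 \norm{u_0}\leq\frac{C}{\alpha h}\norm{(z-T)u_0}\qquad\text{whenever } e^{-c\alpha h}\leq|z|\leq e^{\lambda h}.
\]
This annulus is connected and meets the resolvent set, and the resolvent norm blows up near the spectrum. The annulus therefore contains no spectrum. Cauchy's formula on its inner circle gives $\norm{T^k}_{\HH_0\to\HH_0}\leq C(\alpha h)^{-1}e^{-c\alpha hk}$.

As $T\psi-\psi\in\HH_0$, the sequence $T^k\psi$ converges to a fixed point $u_0$ of $T$, and $U_{h/2}u_0$ represents an invariant law of \eqref{eq:UBU}. This law is unique because the transition kernel has a positive density. Finally, $k$ iterations act by $U_{h/2}T^{k-1}(KU_{h/2})$, and the two outer factors have norm at most $C$.
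\end{proof}

\section{Asymptotic bias bounds}

\begin{theorem}\label{thm:bias}
Under Assumptions~\ref{ass:potential} and~\ref{ass:sg} and \eqref{eq:stepsize}, we have $\norm{\widetilde\Pi_h}_\Pi\leq C$ and
\begin{equation}\label{eq:bias}
 \chi^2(\widetilde\pi_h\,|\,\pi)^{1/2}\leq C\,\frac{hG^2}{\sqrt\alpha}.
\end{equation}
\end{theorem}

By \eqref{eq:metrics}, the same bound holds for $\TV$, $\mathrm{KL}^{1/2}$ and $\sqrt\alpha\,W_2$. The dimension enters only through $\alpha$ and $G$, and the gradient noise only through the Frobenius norm of its covariance.

\begin{proof}
Apply Lemma~\ref{lem:local} to the fixed point $u_0$ of $T$, with $\zeta=0$ and hence $\phi=0$. Then $\bar u-\psi\in\HH_0$ and $-\MM(\bar u-\psi)=\nabla_v^*\cdot J$. By \eqref{eq:dual},
\[
 \norm{\bar u-\psi}\leq ChG^2\alpha^{-1/2}\norm{\bar u}.
\]
As $\norm\psi=1$, condition \eqref{eq:stepsize} gives $\norm{\bar u}\leq2$. The law $\widetilde\Pi_h$ is represented by $u_{h/2}=\bar u+q_{h/2}$, which has norm at most $C\norm{u_0}\leq C$. Taking the position marginal is the orthogonal projection onto the kernel of $N$, on which all the norms $\norm\cdot_s$ agree. Therefore
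\[
 \norm{\widetilde\pi_h-\pi}_\pi\leq\norm{\bar u-\psi}+\norm{q_{h/2}}_{-1}\leq C\big(hG^2\alpha^{-1/2}+hG\big),
\]
and \eqref{eq:bias} follows from $\alpha\leq G^2$.
\end{proof}

The same estimates identify the leading term, which was previously known for smooth potentials \cite{YZ26}. Let $\Sigma(x)$ be the covariance of $g(x,\omega)$, and let $L^*$ be the adjoint of $L$ in $L^2(\Pi)$. By Lemma~\ref{lem:resolvent}, there is a unique centred $\rho\in L^2(\Pi)$ with
\[
 -L^*\rho=\tfrac12\{v^\top\Sigma(x)v-\tr\Sigma(x)\}.
\]

\begin{theorem}\label{thm:expansion}
Fix $\gamma>0$, and fix $V$ and $g$ satisfying Assumptions~\ref{ass:potential} and~\ref{ass:sg}. As $h\to0$,
\[
 \frac{d\widetilde\pi_h}{d\pi}=1+h\int\rho(\cdot,v)\,\varphi(dv)+o(h)\qquad\text{in }L^2(\pi).
\]
\end{theorem}

For a fixed target, the first-order bias is thus caused by the gradient noise alone, and the extrapolation $2\widetilde\pi_h-\widetilde\pi_{2h}$ removes it. For example, if $\Sigma=\sigma^2I_d$, the coefficient of $h$ is $\sigma^2(V-\int V\,d\pi)/(2\gamma)$.

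\begin{proof}
We continue with the notation of the previous proof, so $F=A_B\bar u+\nabla_v^*\cdot J$. In \eqref{eq:q}, apply the first bound of \eqref{eq:Dstrong} to $A_B\bar u$ and the second to the other terms. This gives
\[
 Q\leq Ch^{1/2}\norm{\bar u}_2+Ch^{1/4}(\norm J_1+Q)=\mathcal O(h^{1/2}).
\]
Hence $\norm J_1=\mathcal O(h^{1/2})$ by \eqref{eq:Jbounds}, and $\norm{\bar u-\psi}_2=\mathcal O(h^{1/2})$ by \eqref{eq:maximal}. Returning to \eqref{eq:q} with \eqref{eq:Dweak}, we get $\norm{q_\theta-D_\theta A_B\psi}_{-1}=\mathcal O(h^{5/4})$.

For $f\in D(A)$, \eqref{eq:Dstrong} shows that $\partial_\theta D_\theta f=D_\theta(A-1)f-f=-f+o(1)$ in $\HH$, uniformly in $\theta$. Since $D_\theta f$ has average zero, $D_\theta f=(h/2-\theta)f+o(h)$. By density and \eqref{eq:Dweak}, this expansion holds in $\norm\cdot_{-1}$ whenever $\norm f_1<\infty$. Taking $f=A_B\psi=-(\nabla V\cdot v)\psi$, we obtain
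\[
 q_{h/2}=o(h),\qquad q_h=\tfrac h2(\nabla V\cdot v)\psi+o(h)\qquad\text{in }\norm\cdot_{-1}.
\]
The terms of $J'$ with $n\geq3$ sum to $\mathcal O(h^{3/2})$ in $\HH$ by \eqref{eq:higher}. Also $\norm{u_h-\psi}_1\to0$, so $J'=\frac h2M_2v\,\psi+o(h)$. As $\Sigma=M_2-\nabla V\nabla V^\top$, it follows that $J=\frac h2\Sigma v\,\psi+o(h)$ in $\norm\cdot_{-1}$. Finally, $\nabla_v^*\cdot(\Sigma v)=v^\top\Sigma v-\tr\Sigma$, so \eqref{eq:dual} gives $\norm{\bar u-\psi-h\psi\rho}=o(h)$. Projecting $\bar u+q_{h/2}$ onto the kernel of $N$ finishes the proof.
\end{proof}

\section{Iteration complexity}

Since $\norm\mu_\Pi\geq1$, Proposition~\ref{prop:convergence} and Theorem~\ref{thm:bias} give the finite-time bound
\begin{equation}\label{eq:finite_time}
 \norm{\Law(X_k)-\pi}_\pi\leq\frac{C\gamma}{\alpha h}e^{-c\alpha hk/\gamma}\norm\mu_\Pi+C\frac{hG^2}{\sqrt\alpha}.
\end{equation}
Making each term at most $\varepsilon/2$ yields the following result.

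\begin{corollary}\label{cor:complexity}
Let Assumptions~\ref{ass:potential} and~\ref{ass:sg} hold, and let $0<\varepsilon\leq1$. Take $\gamma=G$ and $h=c\min(G/G_\infty^2,\,\varepsilon\sqrt\alpha/G^2)$. Then $\chi^2(\Law(X_k)\,|\,\pi)\leq\varepsilon^2$ after
\[
 k=\mathcal O\left[\left(\frac{G_\infty^2}{\alpha}+\frac{G^3}{\alpha^{3/2}\varepsilon}\right)\log\left(\frac{2G_\infty\norm\mu_\Pi}{\sqrt\alpha\,\varepsilon}\right)\right]
\]
iterations, with universal constants.
\end{corollary}

At the cost of logarithms, boundedness can be replaced by a fourth moment condition, the same order of moment as in \cite{PW26a}. The next result covers, for example, ReLU networks of any depth with a bounded Lipschitz loss and a Gaussian prior. It is a finite-time statement because the scheme need not have an invariant law when gradients grow superlinearly.

\begin{corollary}\label{cor:unbounded}
Let Assumption~\ref{ass:potential} hold. Let $g$ be jointly measurable and unbiased for almost every $x$, with $\E_\omega|g(x,\omega)|^4$ bounded by a polynomial in $|x|$. Fix $\gamma>0$ and $\mu$ with $\norm\mu_\Pi<\infty$. There is $r\geq1$ such that, for all sufficiently small $\varepsilon$ and $\ell=\log(1/\varepsilon)$, the choices
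\[
 h=\varepsilon\ell^{-8r},\qquad k=\lceil\varepsilon^{-1}\ell^{11r}\rceil
\]
give $\TV(\Law(X_k),\pi)\leq\varepsilon$.
\end{corollary}

\begin{proof}
We modify the target and the estimator on events that the chain is unlikely to see. Implied constants may depend on everything except $\varepsilon$, and we identify measures with their densities.

The Poincar\'e inequality implies exponential tails \cite[Section~4.4]{BGL14}. Since $|\nabla V|$ grows polynomially, $V$ varies by $\mathcal O(1)$ on a ball around $x$ whose radius is an inverse polynomial in $|x|$. Hence $\pi(x)=\mathcal O(e^{-2\beta|x|})$ for some $\beta>0$. Let $\pi_0\propto e^{-\beta|x|}$ be a probability density, and set
\[
 \delta=\varepsilon^8,\qquad\bar\pi=e^{-\bar V}\propto\max(\pi,\delta\pi_0),\qquad O=\{\pi>\delta\pi_0\}.
\]
The open set $O$ lies in a ball of radius $\mathcal O(\ell)$. Moreover $\bar\pi(O^c)\leq\delta$, $\TV(\bar\pi,\pi)\leq\delta$ and $\bar\pi\geq\pi/2$. Writing $\pi f=\int f\,d\pi$, we have
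\begin{align*}
 \int(f-\pi f)^2\,d(\pi+\delta\pi_0)&=\Var_\pi f+\delta\Var_{\pi_0}f+\delta(\pi f-\pi_0f)^2,\\
 (\pi f-\pi_0f)^2\int\min(\pi,\pi_0)\,dx&\leq2\Var_\pi f+2\Var_{\pi_0}f.
\end{align*}
The log-concave measure $\pi_0$ satisfies a Poincar\'e inequality, and $\bar\pi$ is within a constant factor of $\pi+\delta\pi_0$. Thus $\bar\pi$ satisfies Assumption~\ref{ass:potential} with a constant independent of $\varepsilon$.

Take $G$ to be a power of $\ell$ such that $G\geq\beta$ and $16\,\E_\omega|g|^4\leq G^4$ on $O$. Choose $r\geq1$ so that $G^4$ and the constants $C$ and $1/c$ of the preceding results are at most $\ell^r$. Put $G_\infty^2=c\gamma/h$, with $c$ as in \eqref{eq:stepsize}. Outside $O$, let $\bar g=\nabla\bar V$. On $O$, let
\[
 \bar g=g\mathbf 1_{\{|g|\leq G_\infty/2\}}+\frac{G_\infty}{2}\frac{b}{|b|}I,\qquad b=\E_\omega\big[g\mathbf 1_{\{|g|>G_\infty/2\}}\big],
\]
where $I$ is an independent Bernoulli variable with mean $2|b|/G_\infty$. Then $\bar g$ is unbiased for $\nabla\bar V$, $|\bar g|\leq G_\infty$, and on $O$,
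\[
 \E|\bar g|^2\leq4\E|g|^2\leq G^2,\qquad
 \mathbb P(\bar g\neq g)\leq32\,G_\infty^{-4}\,\E|g|^4=\mathcal O(h^2\ell^{3r}).
\]
So Assumption~\ref{ass:sg} and \eqref{eq:stepsize} hold for the modified scheme. By \eqref{eq:finite_time}, its position after $k$ steps is within $o(\varepsilon)$ of $\bar\pi$ in total variation.

By Proposition~\ref{prop:convergence}, Theorem~\ref{thm:bias} and \eqref{eq:smoothing}, each point at which the modified scheme evaluates $\bar g$ has a law with $\norm\cdot_{\bar\pi}=\mathcal O(\ell^{3r}/h)$. It therefore lies outside $O$ with probability $\mathcal O(\ell^{3r}\sqrt\delta/h)$. Driven by the same randomness, the two schemes agree for $k$ steps except with probability $\mathcal O\{k\ell^{3r}(\sqrt\delta/h+h^2)\}=o(\varepsilon)$.
\end{proof}

\section{Dependence on the regularity of the target}

With exact gradients, UBU has second order on smooth targets \cite{SZ21}, and by Theorem~\ref{thm:expansion} its bias is $o(h)$ on each fixed Lipschitz target. Neither improvement is uniform over Lipschitz potentials, because oscillations of $V$ below the resolution of the scheme act as gradient noise. In fact \eqref{eq:bias} is sharp in $h$, $G$ and $\alpha$ at the friction used in Corollary~\ref{cor:complexity}.

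\begin{proposition}\label{prop:sharp}
There is a universal $c_0>0$ with the following property. Let $\gamma=G=G_\infty$ and $0<\alpha\leq c_0G^2$. For every sufficiently small $h$, there is a potential on $\R$ for which Assumptions~\ref{ass:potential} and~\ref{ass:sg} hold with $g=V'$, and
\[
 2\chi^2(\widetilde\pi_h\,|\,\pi)^{1/2}\geq\sqrt\alpha\,W_2(\widetilde\pi_h,\pi)\geq c_0\frac{hG^2}{\sqrt\alpha}.
\]
\end{proposition}

The proof, given in the appendix, uses a periodic potential and a periodic noise variance that are out of phase. Together they push the chain in one direction, as in the ratchet of \cite{But87}.

We now compare with the overdamped scheme on the fixed target
\begin{equation}\label{eq:lacunary}
 \pi(dx)\propto e^{-|x|}\Big\{1+\sum_{j\geq2}j^{-2}2^{-j}\cos(2^jx)\Big\}\,dx,\qquad x\in\R .
\end{equation}
The series is bounded by $1/8$ and its derivative by $2/3$. Hence $|V'|\leq2$, and $\pi$ satisfies Assumption~\ref{ass:potential} as a bounded perturbation of the Laplace distribution.

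\begin{proposition}\label{prop:SGLD}
Consider \eqref{eq:SGLD} with the target \eqref{eq:lacunary}, any estimator satisfying Assumption~\ref{ass:sg}, and a fixed initial law different from $\pi$. There is $c_1>0$ such that, for all sufficiently small $\varepsilon$ and every stepsize $h$,
\[
 \TV(\Law(Y_k),\pi)\leq\varepsilon\quad\Longrightarrow\quad k\geq\frac{c_1}{\varepsilon^2\log^5(1/\varepsilon)}.
\]
\end{proposition}

\begin{proof}
The Fourier transform of $e^{-|x|}$ is positive, so $\int\cos(2^jx)\,d\pi\geq aj^{-2}2^{-j}$ for all $j\geq2$ and a universal $a>0$. The last Gaussian increment in \eqref{eq:SGLD} gives $|\E\cos(2^jY_k)|\leq\exp(-4^jh)$ for $k\geq1$. Take the largest $j$ with $aj^{-2}2^{-j}\geq4\varepsilon$, so that $2^{-j}=\mathcal O(\varepsilon\log^2(1/\varepsilon))$. Accuracy $\varepsilon$ then forces $\exp(-4^jh)\geq2\varepsilon$, and hence $h=\mathcal O(\varepsilon^2\log^5(1/\varepsilon))$.

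On the other hand, $\E|Y_k-Y_0|\leq Gkh+\sqrt{2kh}$, and some bounded Lipschitz function distinguishes $\Law(Y_0)$ from $\pi$. So $kh$ must stay bounded away from zero as $\varepsilon\to0$.
\end{proof}

On the same target, Corollary~\ref{cor:complexity} gives $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations for \eqref{eq:UBU} whenever $\norm\mu_\Pi<\infty$. The equality of orders found in \cite{PW26a,PW26b} therefore does not extend to total variation on nonsmooth targets, where momentum gives a quadratic gain. The lower bound concerns constant stepsizes and makes no claim about Wasserstein distances. We have not optimised the dependence on $\kappa$ at low friction, and our proof uses the exact transition $\mathcal U_t$, so it does not cover other splittings such as BAOAB.

\appendix
\section{Proof of Lemma \ref{lem:smoothing}}

For $Z\sim\mathcal N(0,I_{2d})$ we have
\[
 S_tf(x,v)=\E f\big((x-(1-e^{-t})v,\ e^{-t}v)+\Xi_t^{1/2}Z\big).
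\]
For $t\leq1$, the covariance $\Xi_t$ dominates a universal multiple of $\mathrm{diag}(t^3I_d,tI_d)$. A derivative in $v$ is therefore a derivative in $Z$ composed with a linear map of operator norm at most $(C_1/t)^{1/2}$, with $C_1$ universal. Let $f_n$ be the Hermite component of degree $n$ of the integrand, viewed as a function of $Z$. Then, pointwise in $(x,v)$,
\begin{equation}\label{eq:chaos}
 |\nabla_v^nS_tf|^2\leq n!\,(C_1/t)^n\,\E|f_n|^2 .
\end{equation}
Since $\E|f_1|^2\leq S_t|f|^2-|S_tf|^2$ and $dx\otimes\varphi$ is invariant, integration gives
\[
 t\norm{\nabla_vS_tf}^2\leq C_1(\norm f^2-\norm{S_tf}^2)=2C_1\int_0^t\norm{\nabla_vS_sf}^2\,ds.
\]
This proves \eqref{eq:reverse}, because $\norm{S_sf}$ is nonincreasing.

For \eqref{eq:smoothing} we use weights in the manner of \cite{Dav89}. Let $p>1$, and let $y=S_tf$ with $0\leq f\in C_c^\infty$. Integrating against $\psi^{-2}dx\otimes\varphi$, and by parts first in $x$ and then in $v$,
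\[
 \frac{d}{dt}\int y^p=-p(p-1)\int y^{p-2}|\nabla_vy|^2+p\int y^{p-1}\nabla V\cdot\nabla_vy\leq\frac{pG^2}{4(p-1)}\int y^p .
\]
The case $p=2$ gives $\norm{U_t}\leq e^{G^2t/4}$. Gaussian hypercontractivity gives $\E|f_n|^2\leq3^n(S_t|f|^{4/3})^{3/2}$. Taking $f=\psi u$ in \eqref{eq:chaos} and using the case $p=3/2$, we obtain
\[
 \norm{\nabla_v^nU_tu}^2\leq n!\,(3C_1/t)^ne^{3G^2t/4}\norm u^2,\qquad t\leq1 .
\]
The semigroup property extends this to $t>1$, with $(3C_1)^n$ in place of $(3C_1/t)^n$. Finally, Vandermonde's identity gives $[u]_n^2=n!\sum_{j=0}^n\binom nj\norm{\nabla_v^ju}^2/j!$, and \eqref{eq:smoothing} follows. \qed

\section{Proof of Lemma \ref{lem:quadrature}}

The identity $\int_0^hD_\theta\,d\theta=0$ is immediate. The main step is to prove that
\begin{equation}\label{eq:BV}
 t\mapsto e^{-t}\ip{S_tF}{f}\quad\text{has total variation at most } C\norm F_1\norm f_1\text{ on }[0,\infty).
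\end{equation}

\paragraph{Bounded variation.}
By the Fourier transform in $x$ and the Cauchy--Schwarz inequality, it suffices to prove \eqref{eq:BV} for the semigroup of $A_\xi=-i\xi\cdot v-N$ on $L^2(\varphi)$, uniformly in $\xi\neq0$. Rotate so that $\xi\cdot v=|\xi|v_1$. Multiply $f$ by the square root of the Gaussian density of $v_1$ and take the Fourier transform in $v_1$. This unitary map gives a function $\hat f(\eta)$ with values in the $L^2$ space of the remaining velocities, and turns $A_\xi$ into
\[
 \tfrac14\partial_\eta^2+|\xi|\partial_\eta-\eta^2+\tfrac12-N',
\]
where $N'\geq0$ acts on the remaining velocities. By the Feynman--Kac formula, the kernel of its semigroup is bounded in norm by $e^{t/2}p_t(\eta,\eta')$. Here $p_t$ is the transition density of a one-dimensional Brownian motion with drift $|\xi|$, whose Green function satisfies $\int_0^\infty p_t\,dt\leq1/|\xi|$. Also, by Carlson's inequality, $\norm{\hat f}_{L^1(d\eta)}^2\leq C\norm{\hat f}\norm{\eta\hat f}\leq C\norm f\norm f_1$. Consequently
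\begin{equation}\label{eq:mixing}
 |\xi|\int_0^\infty e^{-t}|\ip{e^{tA_\xi}F}{f}|\,dt\leq C\big(\norm F\norm F_1\norm f\norm f_1\big)^{1/2}.
\end{equation}

Let $F_j$ and $f_j$ be the spectral projections of $F$ and $f$ onto $4^j\leq1+N<4^{j+1}$. For $j\leq l$, write
\[
 \partial_t\ip{e^{tA_\xi}F_j}{f_l}=-\ip{e^{tA_\xi}NF_j}{f_l}-i|\xi|\ip{e^{tA_\xi}v_1F_j}{f_l}.
\]
Bound the first term by contractivity. Bound the second by \eqref{eq:mixing}, using $\norm{v_1F_j}_s\leq C2^{j(s+1)}\norm{F_j}$ for $s=0,1$. This gives
\[
 \int_0^\infty e^{-t}|\partial_t\ip{e^{tA_\xi}F_j}{f_l}|\,dt
 \leq C\big(4^j+2^{(3j+l)/2}\big)\norm{F_j}\norm{f_l}
 \leq C2^{-|j-l|/2}\norm{F_j}_1\norm{f_l}_1 .
\]
For $j>l$, we let $A_\xi^*$ act on $f_l$ and reach the same final bound. Summing over $j$ and $l$ with Young's convolution inequality proves \eqref{eq:BV}.

\paragraph{The Riemann sum.}
The number $\ip{D_\theta F}{f}$ is the integral of the function in \eqref{eq:BV} against
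\[
 \sigma(dt)=e^{-i\nu t}\Big(h\sum_{j\geq0}\delta_{\theta+jh}(dt)-dt\Big).
\]
We have $\sigma((jh,jh+h])=e^{-i\nu jh}\sigma((0,h])$ and $|\sigma((0,h])|\leq|\nu|h^2$. Since $h|\nu|\leq4$, summing the geometric series gives $|\sigma((0,t])|\leq Ch$ for all $t$. Integration by parts and \eqref{eq:BV} now prove the first bound in \eqref{eq:Dweak}.

\paragraph{The remaining bounds.}
By density we may take $F\in D(A)$. The function $y_\theta=D_\theta F$ has average zero and solves $\partial_\theta y=(A-1-i\nu)y-F$, with initial value $y_0=y_h+hF$. Therefore
\[
 2\int_0^h\norm{y_s}_1^2\,ds=\norm{y_0}^2-\norm{y_h}^2=2h\re\ip{F}{y_h}+h^2\norm F^2,\qquad
 y_\theta=E_\theta y_0-\int_0^\theta E_sF\,ds .
\]
By \eqref{eq:reverse}, the last integral is at most $C\sqrt h\norm F$ in $\norm\cdot_1$. Applying \eqref{eq:reverse} also to $y_0$, we deduce
\begin{equation}\label{eq:energy}
 \fr\theta h\norm{y_\theta}_1^2\leq C\big(|\ip{F}{y_h}|+h\norm F^2\big),\qquad
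 \norm{y_\theta}\leq\norm{y_h}+2h\norm F .
\end{equation}
We already know that $|\ip F{y_h}|\leq Ch\norm F_1^2$, so the first bound in \eqref{eq:Dstrong} follows.

Alternatively, $|\ip F{y_h}|\leq\norm F_{-1}\norm{y_h}_1$. Using \eqref{eq:energy} first at $\theta=h$ and then at general $\theta$ bounds the left-hand side of \eqref{eq:Dstrong} by $C(\norm F_{-1}+\sqrt h\norm F)$. Apply this to the part of $F$ with $1+N>h^{-1/2}$, and apply the first bound to the other part. This proves the second bound in \eqref{eq:Dstrong}.

Finally, $\norm{y_h}^2\leq\norm{y_h}_1\norm{y_h}_{-1}\leq Ch^{3/2}\norm F_1^2$, so \eqref{eq:energy} gives $\norm{D_\theta F}\leq Ch^{3/4}\norm F_1$. The same holds for $D_\theta^*$, which is obtained by reflecting $v$ and $\nu$. Duality gives the second bound in \eqref{eq:Dweak}. \qed

\section{Proof of Lemma \ref{lem:resolvent}}

\paragraph{The regularity estimate.}
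Let $A_\xi$ be as above. Given the initial and final velocities, the displacement under $\mathcal U_t$ is Gaussian with covariance $2\{t-2\tanh(t/2)\}I_d$. Hence
\[
 \norm{e^{tA_\xi}}\leq\exp\big[-|\xi|^2\{t-2\tanh(t/2)\}\big]\leq\exp\{-c|\xi|^2\min(t^3,t)\}.
\]
If $F=(1+i\nu-A_\xi)u$ with $\nu\in\R$, integrating this bound against $e^{-t}$ gives $|\xi|^{2/3}\norm u\leq C\norm F$. Pairing $F$ with $u$ gives $\norm u_1^2\leq\norm F\norm u$. Pairing $F$ with $(1+N)u$ and taking real parts then gives
\[
 \norm u_2^2\leq\norm F\norm u_2+|\xi|\norm u\norm u_1\leq\norm F\norm u_2+C\norm F^2 .
\]
Thus $\norm u_2\leq C\norm{(1+i\nu-A)u}$ on $\HH$, which is a version of the estimate of \cite{Bou02}. With $\nu=\im\zeta$, it implies $\norm u_2\leq C(\norm{(\zeta-\MM)u}+\norm u_1)$. Now \eqref{eq:maximal} follows from $\norm u_1^2\leq\norm u\norm u_2$.

\paragraph{A Hessian bound.}
From here on, norms and inner products are taken in $L^2(\Pi)$. Let $\Lambda=\nabla^*\nabla=-\Delta+\nabla V\cdot\nabla$ on $L^2(\pi)$. We claim that
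\begin{equation}\label{eq:hessian}
 \norm{\nabla^2f}\leq2\big(\norm{\Lambda f}+3G\norm{\nabla f}\big),\qquad f\in D(\Lambda).
\end{equation}
By local elliptic regularity, cutoff and mollification, it suffices to take $f\in C_c^\infty$. As in \cite{LL86}, the function $\widetilde V(x)=\sup_y\{V(y)-G^2|x-y|^2/2\}$ is $G$-Lipschitz, satisfies $V\leq\widetilde V\leq V+1/2$, and has $\nabla^2\widetilde V\succeq-G^2I_d$ in the sense of distributions. Bochner's identity for mollifications of $\widetilde V$ gives
\[
 \int|\nabla^2f|^2e^{-\widetilde V}\leq\int\big(|\Delta f-\nabla\widetilde V\cdot\nabla f|^2+G^2|\nabla f|^2\big)e^{-\widetilde V}.
\]
Since $|\nabla\widetilde V-\nabla V|\leq2G$, this implies \eqref{eq:hessian}.

\paragraph{Hypocoercivity.}
By reflection and conjugation, it suffices to prove \eqref{eq:hypo} for $L$. We adapt the argument of \cite{DMS15}. Let $w\in D(L)$ be centred, and write $P$ for integration in $v$ against $\varphi$. Put
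\[
 \phi=(\zeta-L)w,\qquad a=\norm\phi+\norm{\nabla_vw},\qquad f=(1+\Lambda)^{-1}Pw,\qquad b=P(vw).
\]
The Gaussian Poincar\'e inequality gives $\norm b\leq\norm{w-Pw}\leq\norm{\nabla_vw}$. Applying $P$ to the equation gives $\zeta Pw=P\phi-\nabla^*b$, so $\norm{\zeta f}_{H^1(\pi)}\leq a$.

Next, pair the equation with $v\cdot\nabla f$. This function lies in $D(L^*)$ by \eqref{eq:hessian}, and
\[
 L^*(v\cdot\nabla f)=\Lambda f-(vv^\top-I_d):\nabla^2f-v\cdot\nabla f .
\]
The middle term has norm $\sqrt2\norm{\nabla^2f}$ and is annihilated by $P$. Hence
\[
 \norm{\nabla f}^2+\norm{\Lambda f}^2=\ip{w}{\Lambda f}
 \leq\norm b\norm{\zeta\nabla f}+(\norm\phi+\norm b)\norm{\nabla f}+\sqrt2\norm{w-Pw}\norm{\nabla^2f}.
\]
With \eqref{eq:hessian}, this gives $\norm{\nabla f}+\norm{\Lambda f}\leq Ca$. Since $w-f=w-Pw+\Lambda f$, we have $\norm{w-f}\leq Ca$. Assumption~\ref{ass:potential}, applied to the centred function $f$, then gives $\norm w\leq Ca/\sqrt\alpha$. If $\re\zeta\geq-c\alpha$, it follows that
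\[
 \norm{\nabla_vw}^2=\re\ip\phi w-\re\zeta\,\norm w^2\leq C\alpha^{-1/2}a\norm\phi+Cca^2 .
\]
For small $c$, we conclude that $a\leq C\alpha^{-1/2}\norm\phi$ and $\norm w\leq C\alpha^{-1}\norm\phi$.

Finally, $(\zeta-L)(w-f)=\phi-\zeta f+v\cdot\nabla f$ has norm at most $Ca$. By \eqref{eq:maximal}, $\norm{\nabla_vw}_1\leq\norm{w-f}_2\leq Ca$, which proves \eqref{eq:hypo}. The operator $\zeta-L$ is invertible for $\re\zeta>0$, and the uniform bound extends invertibility on centred functions to the whole strip. \qed

\section{Proof of Proposition \ref{prop:sharp}}

The first inequality is \eqref{eq:metrics}. For the second, scaling allows us to take $\gamma=G\geq5$ to be a universal constant, chosen below. Then $\kappa=1$, and the implied constants below depend on neither $\gamma$ nor $\alpha$. Put $a=10\sqrt\alpha$, which is small when $c_0$ is small.

\paragraph{An example with noise.}
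Let $\omega$ be a uniformly distributed angle, and take
\[
 V(x)=a|x|+\cos x,\qquad \Sigma(x)=2+\sin x,\qquad g(x,\omega)=V'(x)+\sqrt{2\Sigma(x)}\cos\omega .
\]
Then $|g|<5$ and $g$ has variance $\Sigma$. The potential $a|x|$ has spectral gap $a^2/4$, and a perturbation of oscillation at most $3$ reduces the gap by at most a factor $e^3$. Every such perturbation, and in particular $V$, therefore satisfies Assumption~\ref{ass:potential}. The target is centred, and its variance $s^2$ is comparable to $1/\alpha$.

Let $w$ be the centred solution of $-Lw=x$. Let $H_n$ be the monic Hermite polynomials, and put $m_n(x)=\int H_n(v)w(x,v)\,\varphi(dv)$. By Theorem~\ref{thm:expansion},
\begin{equation}\label{eq:mean}
 \int x\,d\widetilde\pi_h=\frac h2\int\Sigma m_2\,d\pi+o(h).
\end{equation}
In the original units, \eqref{eq:hypo} gives $\norm{\nabla_vw}_{L^2(\Pi)}\leq Cs/\sqrt\alpha$, so $\norm{m_n}_{L^2(\pi)}=\mathcal O(s^2)$ for $1\leq n\leq4$. For $f\in H^1(\pi)$,
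\[
 L^*(fH_n)=-f'H_{n+1}+n(V'f-f')H_{n-1}-\gamma nfH_n .
\]
Pair this with $w$, first for $n=0$, then for $(n,f)=(2,\Sigma)$ and $(n,f)=(3,\Sigma')$. With all integrals against $\pi$,
\begin{gather*}
 \int f'm_1=\int xf,\qquad
 2\gamma\int\Sigma m_2=2\int(V'\Sigma-\Sigma')m_1-\int\Sigma'm_3,\\
 3\gamma\int\Sigma'm_3=3\int(V'\Sigma'-\Sigma'')m_2-\int\Sigma''m_4=\mathcal O(s^2).
\end{gather*}
The function $V'\Sigma-\Sigma'$ has a primitive $-x/2+\mathcal O(1+a|x|)$, because of its term $-\sin^2x$. Taking this primitive as $f$ in the first identity, we obtain
\[
 2\gamma\int\Sigma m_2\,d\pi=-s^2\{1+\mathcal O(a)+\mathcal O(1/\gamma)\}.
\]
Fix $\gamma$ large and then $c_0$ small, so that the factor in braces exceeds $1/2$. For all sufficiently small $h$, \eqref{eq:mean} gives
\begin{equation}\label{eq:ratchet}
 W_2(\widetilde\pi_h,\pi)\geq\Big|\int x\,d\widetilde\pi_h\Big|\geq\frac{hs^2}{8\gamma}.
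\end{equation}

\paragraph{Replacing the noise by oscillations.}
Fix such an $h$ satisfying \eqref{eq:stepsize}, and let
\[
 V_j(x)=V(x)+j^{-1}\sqrt{2\Sigma(x)}\sin(jx),\qquad\text{so that}\qquad
 V_j'(x)=g(x,jx)+\mathcal O(1/j).
\]
For large $j$, both assumptions hold for $V_j$ with its exact gradient, and the targets $\pi_j$ converge to $\pi$ in total variation.

Start the exact-gradient scheme for $V_j$ and the stochastic gradient scheme for $V$ from $\Pi$. We claim that, after any fixed number of steps, the law of the first converges to that of the second in total variation. Suppose that this convergence holds just before a gradient evaluation. The limit law has a density, so by the Riemann--Lebesgue lemma the angle $jx$ is asymptotically uniform and independent of $(x,v)$. The laws just after the evaluation therefore converge weakly. The following substep $\mathcal U_{h/2}$ has a bounded continuous transition density, so Scheff\'e's lemma restores convergence in total variation. The claim follows by induction.

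The convergence to equilibrium in Proposition~\ref{prop:convergence} is uniform in $j$. Hence the invariant position laws $\widetilde\pi_{h,j}$ converge to $\widetilde\pi_h$ in total variation. Lower semicontinuity of $W_2$ and \eqref{eq:ratchet} give $W_2(\widetilde\pi_{h,j},\pi_j)\geq hs^2/(16\gamma)$ for large $j$. Since $\gamma=G$ is universal and $s^2$ is comparable to $1/\alpha$, this is at least $c_0hG^2/\alpha$ after decreasing $c_0$. \qed

\end{document}
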